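# The logarithmic alignment of SGD noise and how it keeps whole trajectories flat: A pathwise stability analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear stability analysis predicts that stochastic gradient descent (SGD) with learning rate $\eta$ and batch size $B$ only reaches minima whose Hessian has Frobenius norm $O(\sqrt B/\eta)$. The analysis concerns the mean of a linearized process near one minimum, yet experiments find the bound throughout training. We prove bounds of this order for single runs of nonlinear SGD with square loss, when each step is multiplied by an independent uniform factor in $[1-\sigma,1+\sigma]$. For models that are polynomial in their parameters, either the loss grows exponentially or a median version of the Frobenius norm of the Fisher matrix is $O(\sqrt B/\eta)$ at most iterates. Sharp regions are escaped exponentially fast, with high probability and at every loss level. For general models, including deep ReLU networks, any regular minimum to which SGD converges almost surely satisfies $\|H\|_F=O(\sqrt B/(\gamma\eta))$, where $\gamma$ is the norm uniformity of Wu, Wang and Su (2022). No constant depends on the model size or the sample size. The proofs measure stability by the geometric mean of the sample losses. On that scale, noise alignment is a consequence of the symmetry of the tangent kernel and does not have to be assumed.

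## 1 Introduction

An over-parameterized model can fit its training set in many ways, and the optimizer decides which fit is returned. A common account of why SGD decides well is that it prefers flat parts of the landscape [2]. Dynamical stability [3] makes this preference quantitative. Wu, Wang and Su [1] showed that if the noise aligns with the Fisher matrix with strength $\mu_0$, then any minimum at which linearized SGD has bounded expected loss satisfies $\|H\|_F\le\eta^{-1}\sqrt{B/\mu_0}$.

Their experiments show more than their theorem. The bound holds along the entire trajectory, and the escape from a sharp minimum stays exponential after the loss has become large. They left open the role of stability in the whole training process, the explanation of this nonlocal escape, and the justification of the linearization.

There are two obstacles. Away from a minimum, the Fisher matrix moves with the iterates, so there is no fixed linear system to study. Even at a minimum, rare batches can make the expected loss explode while almost every run converges. Section 5 gives a well-aligned, exponentially sharp minimum that attracts SGD with probability one.

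In this work, we address both obstacles by following the logarithm of each sample's loss.

**Setup.** Let $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ be the data and $f(\cdot;\theta)$, $\theta\in\mathbb R^p$, the model. Write
$$e_i=f(x_i;\theta)-y_i,\quad g_i=\nabla f(x_i;\theta),\quad L_i=\tfrac12e_i^2,\quad L=\frac1n\sum_iL_i,\quad L_{\rm geo}=\Big(\prod_iL_i\Big)^{1/n}.$$
The Fisher matrix is $G=\frac1n\sum_ig_ig_i^T$. It equals the Hessian $H$ wherever $L=0$. The tangent kernel $K_{ij}=\langle g_i,g_j\rangle$ satisfies
$$\|G\|_F^2=\frac1{n^2}\sum_{i,j}K_{ij}^2 .$$
We study
$$\theta_{t+1}=\theta_t-\frac{\eta U_t}{B}\sum_{b=1}^B\nabla L_{i_{t,b}}(\theta_t).\tag{1}$$
The indices $i_{t,b}$ are uniform on $[n]$ and $U_t$ is uniform on $[1-\sigma,1+\sigma]$. All are independent of each other and of $\theta_0$. We take $\sigma\in(0,1]$ unless stated otherwise. Constant-step SGD is the case $\sigma=0$.

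**Notations.** Let $\Lambda=\log(20/\sigma)$ and $\log_+x=\max(\log x,0)$. We write $\mathbb E_t$ for expectation given the history before step $t$, and $\mathbf 1_i$ for the $i$-th coordinate vector.

**Our main contributions** are the following.

- We prove a logarithmic alignment inequality that holds for every model, data set and parameter (Proposition 2.1).
- For polynomial models, we bound the time average of a logarithmic sharpness along a single run (Theorem 3.2). There is no linearization, and no assumption on the data, the learning rate or the size of the loss. Flatness at most iterates and nonlocal exponential escape follow. A weighted version holds for constant-step SGD on arbitrary models (Theorem 3.5).
- For general models and every batch size, we prove that the bound of [1] holds almost surely at regular limits of (1), up to a size-independent factor, under the norm uniformity introduced there (Theorem 4.1).

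These results identify the scaling in $B,\eta,n$ and $p$. The constants are explicit but very large, and we do not claim that they predict measured values. Section 5 shows that the trajectory bound is false without the random factor $U_t$, and also false with the median replaced by the mean.

### 1.1 Related work

**Stability in expectation.** The mean-square theory of linearized SGD is well developed [3, 4, 5]. For $B=1$, Wu and Su [6] obtain $\operatorname{Tr}H\le2/\eta$. They also extend the argument of [1] to low-loss regions, in expectation, with alignment assumed and with Taylor remainders in $\eta$. Mulayoff and Stich [7] show that a single batch can make nonlinear SGD diverge in expectation. Wang and Wu [8] prove alignment for linear networks and certain two-layer networks with Gaussian inputs.

**Stability of single runs.** Ziyin et al. [9] and Chemnitz and Engel [10] identify the Lyapunov exponent as the relevant local quantity. For $B=1$, [10] proves that its sign decides whether a regular minimum lies in the support of the limit of SGD. Our Lemma 4.3 is the analogue of their instability result for (1). What is new in Section 4 is that the sign of the exponent bounds the Hessian independently of size.

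**Sharpness during training.** The edge of stability is documented in [11, 12]. Liao et al. [13] analyze it for SGD over a finite horizon, under eigengap, progressive-sharpening and small-noise assumptions. We know of no earlier size-independent bound along single runs for a general class of nonlinear models.

**Random steps and other tools.** Randomly scaled steps are reported to train about as well as constant ones [14, 15]. Our proofs use three classical devices: two-point decompositions from anti-concentration theory (see [16]), the comparison of a polynomial's coefficients with its roots [17], and the stationary-measure argument of Furstenberg and Kifer [18].

## 2 The logarithmic alignment of SGD noise

To first order, a step with batch $(i_1,\dots,i_B)$ and $U_t=1$ changes $e_j$ by $-\ell_j$, where
$$\ell_j=\frac\eta B\sum_{b=1}^BK_{ji_b}e_{i_b}.\tag{2}$$
The alignment factor $\mu$ of [1] is determined by
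$$\frac{\sum_j\operatorname{Var}(\ell_j)}{\sum_je_j^2}=\mu\,\frac{\eta^2\|G\|_F^2}{B}.$$
This ratio of averages is small when the large residuals sit on samples with small gradients. We average the logarithms of the ratios $|\ell_j|/|e_j|$ instead.

The quantity $\eta\|G\|_F/\sqrt B$ is the root mean square of the numbers $\eta|K_{ij}|/\sqrt B$. For a cutoff $M\ge2$, its logarithmic counterpart is
$$S_M(K)=\frac1{n^2}\sum_{i,j}\log_+\min\Big\{\frac{\eta|K_{ij}|}{\sqrt B},\,M\Big\}.$$

**Proposition 2.1 (Logarithmic alignment).** *Let $K$ be symmetric, $e\in\mathbb R^n$ and $a\in(0,\infty)^n$. Put $\nu_i=|e_i|/a_i$ and $K^\nu_{ij}=\sqrt{\nu_i\nu_j}\,K_{ij}$. With $\ell_j$ as in (2), let*
$$Z=\frac1n\sum_j\min\Big\{\log\Big(1+\frac{|\ell_j|}{a_j}\Big),\,2\log M\Big\}.$$
*Then $\mathbb EZ\ge\frac14\big(S_M(K^\nu)-\log9\big)$.*

The main case is $a_j=|e_j|$. There $K^\nu=K$, so the lower bound does not depend on the residuals.

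### 2.1 Why does it hold for every model?

We first show that the terms of a batch cannot cancel too often.

**Lemma 2.2.** *Let $X_1,\dots,X_B$ be i.i.d. real random variables and $Q=(\sum_bX_b^2)^{1/2}$. For every nondecreasing $h\ge0$,*
$$\mathbb E\,h\Big(\Big|\sum_bX_b\Big|\Big)\ge\tfrac14\,\mathbb E\,h(Q/9).$$

*Proof.* Let $q$ be the quantile function of $X_1$, and let $m=q(1/2)$. Take independent $V_b$ uniform on $(0,1/2)$ and independent uniform signs $\epsilon_b$. We may realize $X_b=c_b+\epsilon_bs_b$, where $c_b-s_b=q(V_b)$ and $c_b+s_b=q(1-V_b)$. Since $m$ lies between these two points, $|c_b-m|\le s_b$ and $|X_b-m|\le2s_b$.

Put $c=\sum_bc_b$ and $v^2=c^2+\|s\|^2$. Then $B|m|\le|c|+\sqrt B\|s\|$, so
$$Q\le\sqrt B|m|+2\|s\|\le|c|+3\|s\|\le\sqrt{10}\,v.$$
Given $(V_b)$, the sum $c+\sum_b\epsilon_bs_b$ has second moment $v^2$ and fourth moment at most $3v^4$. By the Paley–Zygmund inequality, its modulus is at least $v/\sqrt8$ with conditional probability at least $(7/8)^2/3>1/4$. Finally, $v/\sqrt8\ge Q/9$ for every choice of signs. ∎

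*Proof of Proposition 2.1.* Let $h(x)=\min\{\log(1+x),2\log M\}$. Fix $j$ and apply Lemma 2.2 to $X_b=\eta K_{ji_b}e_{i_b}/(Ba_j)$. The function $x\mapsto h(\sqrt x/9)$ is concave, so $h(Q/9)\ge\frac1B\sum_bh(\sqrt B|X_b|/9)$. Averaging over $j$ gives
$$\mathbb EZ\ge\frac1{4n^2}\sum_{i,j}h(u_{ij}),\qquad u_{ij}=\frac{\eta|K_{ij}|}{9\sqrt B}\cdot\frac{|e_i|}{a_j}.$$
Now pair $(i,j)$ with $(j,i)$. Since $K$ is symmetric, $\sqrt{u_{ij}u_{ji}}=\kappa_{ij}/9$ with $\kappa_{ij}=\eta|K_{ij}^\nu|/\sqrt B$. Using $(1+u)(1+u')\ge(1+\sqrt{uu'})^2$, we get
$$\frac{h(u_{ij})+h(u_{ji})}2\ge\min\{\log(1+\kappa_{ij}/9),\log M\}\ge\log_+\min\{\kappa_{ij},M\}-\log9 .$$
Summing over pairs proves the claim. ∎

If sample $i$ has too small a residual to disturb sample $j$, then $j$ disturbs $i$ all the more in relative terms. This is why no decoupling of residuals and gradients is needed.

### 2.2 From logarithmic sharpness to the Frobenius norm

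**Definition 2.3 (Uniformity).** Suppose $G(\theta)\ne0$. Let $\chi_i=g_i^TGg_i=\frac1n\sum_jK_{ij}^2$. The average of the $\chi_i$ is $\|G\|_F^2$.

- The *norm uniformity* [1] is $\gamma(\theta)=\min_i\chi_i/\|G\|_F^2$.
- The *pair uniformity* $\omega(\theta)$ is the largest number such that $K_{ij}^2\ge\omega\|G\|_F^2$ for at least half of the $n^2$ pairs.

When $G=0$, we set both to $1$.

Thus $\sqrt\omega\,\|G\|_F$ is a median of the $|K_{ij}|$. Define the sharp region
$$\mathcal S_M=\Big\{\theta:\ \sqrt{\omega(\theta)}\,\|G(\theta)\|_F\ge M\sqrt B/\eta\Big\}.$$
By definition,
$$S_M(K(\theta))\ge\tfrac12\log M\qquad\text{for }\theta\in\mathcal S_M.\tag{3}$$

Our theorems do not assume that $\omega$ is bounded below. The next result, proved in Appendix A, gives nonlinear models for which it is.

**Proposition 2.4.** *Suppose $f(x;\theta)$ is differentiable in $\theta$ and is a polynomial of degree at most $k$ in $x$. Let the $x_i$ be i.i.d. with a log-concave density. There are $c_k,C_k>0$, depending only on $k$, such that if $n\ge C_k\binom{d+k}{k}^2/\delta$, then $\inf_\theta\omega(\theta)\ge c_k$ with probability at least $1-\delta$.*

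The condition does not involve the model size.

## 3 The stability analysis of whole trajectories

A model has *degree at most $D$*, with $D\ge1$, if each $f(x_i;\cdot)$ is a polynomial of degree at most $D$ in $\theta$. Examples are feature-based models, deep and diagonal linear networks, tensor factorizations, linear attention, and networks with polynomial activations. In each case $D$ is independent of the width.

Along one step, the residual of such a model is a polynomial in the step length. The next lemma shows that its higher-order terms cannot reliably cancel the first two.

**Lemma 3.1.** *Let $P\neq0$ be a univariate polynomial of degree at most $D$, and let $\|P\|_1$ be the sum of the moduli of its coefficients. For $U$ uniform on $[1-\sigma,1+\sigma]$, the ratio $R=\|P\|_1/|P(U)|$ satisfies*
$$\mathbb ER^{1/(2D)}\le e^{\Lambda/2},\qquad\mathbb E\log R\le D\Lambda .$$

*Proof.* Factor $P(u)=c\prod_k(u-z_k)$ over $\mathbb C$. Then $R\le\prod_kR_k$, where $R_k=(1+|z_k|)/|U-z_k|$. If $|z_k|\ge4$, then $R_k\le5/2$. Otherwise $R_k\le5/|U-\operatorname{Re}z_k|$. Since $\mathbb E|U-x|^{-1/2}\le2/\sqrt\sigma$ for every real $x$, both cases give $\mathbb ER_k^{1/2}\le\sqrt{20/\sigma}$. Hölder's inequality gives the first bound, and Jensen's inequality gives the second. ∎

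### 3.1 Stability imposes size-independent flatness throughout training

**Theorem 3.2.** *Consider a model of degree at most $D$, arbitrary data, any $\eta>0$ and $B\ge1$, and any $\theta_0$ with $L_{\rm geo}(\theta_0)>0$. Fix $M\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the iterates (1) satisfy, simultaneously for all $T\ge1$,*
$$\sum_{t<T}S_M(K(\theta_t))\le9D\Lambda\,T+4\log\frac{L(\theta_T)}{L_{\rm geo}(\theta_0)}+16(D+\log M)\log\frac2\delta .\tag{4}$$

*Proof.* Given the history and the batch at step $t$, let
$$P_j(u)=e_j\Big(\theta_t-\frac{u\eta}B\sum_b\nabla L_{i_{t,b}}(\theta_t)\Big).$$
This polynomial has degree at most $D$, with $P_j(0)=e_j(\theta_t)$, $P_j'(0)=-\ell_j$ and $P_j(U_t)=e_j(\theta_{t+1})$. By induction, almost surely no residual ever vanishes. With $R_{t,j}=\|P_j\|_1/|P_j(U_t)|$, we have
$$|e_j(\theta_{t+1})|\ge\big(|e_j(\theta_t)|+|\ell_j|\big)/R_{t,j}.$$
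Put $\Phi_t=\frac1n\sum_j\log|e_j(\theta_t)|$ and $W_t=\frac1n\sum_j\log R_{t,j}$. Let $Z_t$ be the variable of Proposition 2.1 at $\theta_t$, with $a_j=|e_j(\theta_t)|$. Then
$$\Phi_{t+1}-\Phi_t\ge Z_t-W_t.\tag{5}$$

By convexity and Lemma 3.1, $\mathbb E_te^{W_t/(2D)}\le e^{\Lambda/2}$. Ville's maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/2$,
$$\sum_{t<T}W_t\le D\Lambda T+2D\log(2/\delta)\qquad\text{for all }T.\tag{6}$$

Next, $0\le Z_t\le m:=2\log M$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\mathbb E_te^{-Z_t/m}\le e^{-\mathbb E_tZ_t/(2m)}$. Ville's inequality and Proposition 2.1 show that, with probability at least $1-\delta/2$,
$$\sum_{t<T}Z_t\ge\frac18\sum_{t<T}\big(S_M(K(\theta_t))-\log9\big)-m\log(2/\delta)\qquad\text{for all }T.\tag{7}$$

By the AM–GM inequality, $\Phi_T-\Phi_0\le\frac12\log(L(\theta_T)/L_{\rm geo}(\theta_0))$. Sum (5), insert (6) and (7), and use $\log9\le D\Lambda$. ∎

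The potential $\Phi_t$ does not involve the kernel. The kernel may therefore change arbitrarily fast, and the proof is unaffected by feature learning.

**Corollary 3.3 (Most iterates are flat).** *In the setting of Theorem 3.2, fix $\varepsilon\in(0,1)$. Almost surely on the event $\limsup_T\frac1T\log L(\theta_T)\le0$, we have*
$$\|G(\theta_t)\|_F\le\Big(\frac{20}\sigma\Big)^{18D/\varepsilon}\frac1\eta\sqrt{\frac B{\omega(\theta_t)}}$$
*for all $t$ outside a set of upper density at most $\varepsilon$.*

*Proof.* Take $\log M=18D\Lambda/\varepsilon$. Almost surely, (4) holds for some $\delta\in\{1/2,1/3,\dots\}$. Divide it by $T$ and apply (3). ∎

For polynomial networks in the setting of Proposition 2.4, this gives $\|G(\theta_t)\|_F=O(\sqrt B/\eta)$ at most iterates, for every width. The run need not converge, and the model need not interpolate.

### 3.2 SGD escapes from sharp regions exponentially fast at every loss level

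**Theorem 3.4.** *In the setting of Theorem 3.2, let $M\ge(20/\sigma)^{36D}$. With probability at least $1-\delta$, every $T$ with $\theta_0,\dots,\theta_{T-1}\in\mathcal S_M$ satisfies*
$$L(\theta_T)\ge M^{(T-68\log(2/\delta))/16}\,L_{\rm geo}(\theta_0).$$

*Proof.* By (3), the left side of (4) is at least $\frac T2\log M$. The assumption on $M$ gives $9D\Lambda\le\frac14\log M$ and $16(D+\log M)\le17\log M$. Rearranging (4) gives the claim. ∎

For any barrier $\bar L\ge L(\theta_0)$, SGD therefore leaves $\mathcal S_M\cap\{L\le\bar L\}$ within
$$1+16\log_M\big(\bar L/L_{\rm geo}(\theta_0)\big)+68\log(2/\delta)$$
steps, with probability at least $1-\delta$. The region may be unbounded and need not contain a minimum. For polynomial models, this proves a nonlocal escape of the kind observed in [1].

### 3.3 Constant learning rates and arbitrary models

The degree and the random factor were used only to keep residuals from collapsing. Without them, an inequality of the same form holds once samples are discounted for such collapses.

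Let $f$ be any model, with any fixed gradient convention at nonsmooth points. Denote the linearization error of step $t$ by
$$\rho_{t,j}=\big|e_j(\theta_{t+1})-e_j(\theta_t)-\langle g_j(\theta_t),\theta_{t+1}-\theta_t\rangle\big|.$$
Define
$$a_{0,j}=|e_j(\theta_0)|,\qquad a_{t+1,j}=\tfrac12a_{t,j}+|e_j(\theta_{t+1})|+\rho_{t,j},\qquad\nu_{t,j}=\frac{|e_j(\theta_t)|}{a_{t,j}}\in[0,1].$$

**Theorem 3.5.** *Let $\sigma=0$, $L_{\rm geo}(\theta_0)>0$ and $M\ge2$. For any model, with probability at least $1-\delta$ and for all $T\ge1$,*
$$\sum_{t<T}S_M\big(K(\theta_t)^{\nu_t}\big)\le14T+\frac8n\sum_j\log\frac{a_{T,j}}{a_{0,j}}+16\log M\log\frac1\delta .$$

*Proof.* We have
$$a_{t+1,j}\ge\tfrac12a_{t,j}+|e_j(\theta_t)-\ell_j|\ge\max\{\tfrac12a_{t,j},\,|\ell_j|-\tfrac12a_{t,j}\}\ge\tfrac14(a_{t,j}+|\ell_j|).$$
So (5) holds with $\Phi_t=\frac1n\sum_j\log a_{t,j}$, with $W_t=\log4$, and with $Z_t$ defined from $a=a_t$. Repeat the proof of (7) with failure probability $\delta$, and use $\log9+8\log4<14$. ∎

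The weight $\nu_{t,j}$ is of order one unless the residual is far below its own recent values or the recent linearization errors. These weights can be measured during a run. We prove no lower bound on them, and Section 5 shows that none holds in general.

## 4 SGD converges only to flat minima

At limit points we can drop the polynomial structure and replace $\omega$ by the norm uniformity $\gamma$.

Assume that every $f(x_i;\cdot)$ is $C^2$ on an open set $\mathcal O\subset\mathbb R^p$ of full measure. This covers smooth networks and ReLU networks of any depth. Call $\theta^*\in\mathcal O$ a *regular minimum* if $L(\theta^*)=0$, the matrix $K(\theta^*)$ is nonsingular, and the graph on $[n]$ with edges $\{K_{ij}(\theta^*)\ne0\}$ is connected. Both conditions on $K$ are also used in [10]. For $\mathcal R\subset[n]$, write $H_{\mathcal R}=\frac1n\sum_{i\in\mathcal R}g_ig_i^T$.

**Theorem 4.1.** *Let $\theta_0$ have a density, and put $M_\varepsilon=(20/\sigma)^{200/\varepsilon^2}$. Almost surely, if (1) converges to a regular minimum $\theta^*$, then the following hold at $\theta^*$.*

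*(i) For each $\varepsilon\in(0,1/2]$, there is a set $\mathcal R$ of at least $(1-\varepsilon)n$ samples with*
$$\max_{i\in\mathcal R}\|g_i\|^2\le M_\varepsilon\frac B\eta,\qquad\|H_{\mathcal R}\|_F\le6M_\varepsilon\frac{\sqrt B}\eta .$$

*(ii) The full Hessian satisfies*
$$\|H(\theta^*)\|_F\le\frac{12M_{1/2}}{\gamma(\theta^*)}\cdot\frac{\sqrt B}\eta .$$

Let $A=\eta K/B$ and $\Delta_t=\sum_b\mathbf 1_{i_{t,b}}\mathbf 1_{i_{t,b}}^T$. The linearized residual vector follows $r_{t+1}=\Gamma_tr_t$, where $\Gamma_t=I-U_tA\Delta_t$. Put $\Pi_t=\Gamma_{t-1}\cdots\Gamma_0$ and
$$\lambda(K)=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|\Pi_t\|.$$
By the Furstenberg–Kesten theorem, $\frac1t\log\|\Pi_t\|\to\lambda(K)$ almost surely. Theorem 4.1 follows at once from the next two statements.

**Proposition 4.2.** *If $K$ is the Gram matrix of any vectors $g_1,\dots,g_n$ and $\lambda(K)\le0$, then (i) and (ii) hold for $H=\frac1n\sum_ig_ig_i^T$.*

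**Lemma 4.3.** *If $\theta_0$ has a density, then almost surely (1) does not converge to a regular minimum with $\lambda(K(\theta^*))>0$.*

The lemma is proved in Appendix B.

*Proof of Proposition 4.2.* We first bound the clipped kernel using a weighted geometric mean. That bound makes a constant fraction of each batch nearly orthogonal, and a determinant then bounds the diagonal.

*Step 1: the clipped kernel is small.* Let
$$\tau=e^{33\Lambda},\qquad w_{ij}=\min\{A_{ij}^2/\tau^2,1\},\qquad m_j=\frac Bn\sum_iw_{ij},\qquad\bar m=\frac1n\sum_jm_j.$$
We claim that $\bar m\le32$. Suppose not, and define the probability weights $\pi_j=m_j/(n\bar m)$. Start from $r_0=(1,\dots,1)$, so that almost surely no coordinate ever vanishes.

Given $r_t=r$, put
$$m_j^+=\frac Bn\sum_{i:\,|r_i|\ge|r_j|}w_{ij}\le m_j.$$
Since $w$ is symmetric, $\sum_jm_j^+\ge n\bar m/2$. The indices outside $\mathcal J=\{j:m_j^+\ge\bar m/4\}$ contribute at most $n\bar m/4$ to this sum. Hence $\sum_{j\in\mathcal J}\pi_j\ge1/4$.

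For each $j$, we have $r_{t+1,j}/r_j=1-U_t\sum_bX_b$ with $X_b=A_{ji_b}r_{i_b}/r_j$. Moreover $\sum_bX_b^2\ge\tau^2Y$, where $Y$ is the sum of $w_{ji_b}$ over those $b$ with $|r_{i_b}|\ge|r_j|$. This variable has mean $m_j^+$ and variance at most $m_j^+$.

For $j\in\mathcal J$ we have $m_j^+\ge8$, so Chebyshev's inequality gives $Y\ge4$ with probability at least $1/2$. Lemma 2.2 then yields
$$\mathbb E_t\log\Big(1+\Big|\sum_bX_b\Big|\Big)\ge\tfrac18\log(1+2\tau/9).$$
Applying Lemma 3.1 with $D=1$ to every coordinate, we obtain
$$\mathbb E_t\sum_j\pi_j\log\frac{|r_{t+1,j}|}{|r_{t,j}|}\ge\frac1{32}\log(1+2\tau/9)-\Lambda>0 .$$
Since $\log\|r_t\|\ge\sum_j\pi_j\log|r_{t,j}|$, this gives $\lambda(K)>0$, a contradiction.

*Step 2: most diagonal entries are small.* Write $M=M_\varepsilon$, and note that $M\ge4\tau$. Suppose that more than $\varepsilon n$ indices have $A_{ii}>M$.

Let $\hat A=(A_{i_bi_{b'}})_{b,b'\le B}$ be the positive semidefinite matrix of the first batch. Sylvester's identity gives $\det\Gamma_0=\det(I-U_0\hat A)$. Using $|\det\Pi_t|\le\|\Pi_t\|^n$, and Lemma 3.1 for each eigenvalue of $\hat A$, we get
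$$n\lambda(K)\ge\mathbb E\log|\det\Gamma_0|\ge\mathbb E\log\det(I+\hat A)-B\Lambda.\tag{8}$$

Let $k=\lfloor\varepsilon B/64\rfloor+1\le B$, and define
$$\mathcal B=\Big\{b\le k:\ A_{i_bi_b}>M,\ \sum_{b'\le k,\ b'\ne b}w_{i_bi_{b'}}<1\Big\}.$$
By Step 1, the sum in this definition has mean $(k-1)\bar m/B\le\varepsilon/2$. Markov's inequality gives $\mathbb E|\mathcal B|\ge k\varepsilon/2\ge\varepsilon^2B/128$.

Consider the principal submatrix of $\hat A$ on $\mathcal B$. None of its off-diagonal entries is clipped, so its off-diagonal part has squared Frobenius norm at most $\tau^2|\mathcal B|$. That part has at most $|\mathcal B|/4$ eigenvalues below $-2\tau$. The submatrix therefore has at least $3|\mathcal B|/4$ eigenvalues of size at least $M-2\tau\ge M/2$. By interlacing, so does $\hat A$. Hence
$$\mathbb E\log\det(I+\hat A)\ge\frac{3\varepsilon^2B}{512}\log\frac M2>B\Lambda .$$
By (8), this contradicts $\lambda(K)\le0$.

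*Step 3: conclusion.* By Step 2, the set $\mathcal R=\{i:A_{ii}\le M\}$ has at least $(1-\varepsilon)n$ elements. For $i,j\in\mathcal R$ we have $|A_{ij}|\le M$, and thus $A_{ij}^2\le M^2w_{ij}$. Consequently,
$$\|H_{\mathcal R}\|_F^2=\frac{B^2}{\eta^2n^2}\sum_{i,j\in\mathcal R}A_{ij}^2\le\frac{M^2B\,\bar m}{\eta^2}\le\frac{32M^2B}{\eta^2}.$$
This proves (i). Taking $\varepsilon=1/2$,
$$\frac\gamma2\|H\|_F^2\le\frac1n\sum_{i\in\mathcal R}\chi_i=\operatorname{Tr}(H_{\mathcal R}H)\le\|H_{\mathcal R}\|_F\|H\|_F,$$
which proves (ii). ∎

## 5 Tightness and the importance of the hypotheses

All four examples use $f(x;\theta)=\theta^Tx$ with zero labels.

**The scale $\sqrt B/\eta$.** Let the inputs be all vectors in $(2\eta)^{-1/2}\{\pm1\}^B$. Then $\|G\|_F=\sqrt B/(2\eta)$ and $\gamma=1$. By the central limit theorem, $\omega$ has a positive limit as $B\to\infty$.

The batch Hessian $\hat H$ satisfies $\mathbb E\hat H=I/(2\eta)$ and $\mathbb E\hat H^2\preceq I/(2\eta^2)$. Since $\mathbb EU_t^2\le4/3$, we get $\mathbb E_t\|\theta_{t+1}\|^2\le\frac23\|\theta_t\|^2$. So SGD converges almost surely at sharpness of order $\sqrt B/\eta$.

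**The random factor.** Take $\sigma=0$, $B=2$ and the inputs $(\alpha,\pm\beta)$, $(\pm\beta,\alpha)$, where $\alpha^2=1/\eta$ and $\beta>\alpha$. The batch formed by the first two inputs multiplies $\theta$ by $\operatorname{diag}(0,1-\eta\beta^2)$. The batch formed by the last two multiplies it by $\operatorname{diag}(1-\eta\beta^2,0)$.

Almost surely these batches eventually occur in succession, and SGD reaches $\theta=0$. Yet $\gamma=1$, and $\sqrt\omega\|G\|_F\ge\beta^2-\alpha^2$ is arbitrarily large. So Corollary 3.3 fails at $\sigma=0$ with any constant. Resonances of this kind also appear in [9].

**The median.** Take $d=B=1$ and $n\ge3$, with $x_1^2=2^{n-3}/\eta$ and $x_i^2=1/(2\eta)$ for $i>1$. Then $\log|\theta_t|$ is a random walk with drift at most
$$\tfrac1n\log(1+2^{n-2})-(1-\tfrac1n)\log2<0 .$$
SGD converges almost surely, although $\|H\|_F\ge2^{n-3}/(n\eta)$. The alignment factor is $\mu=\operatorname{Var}(x^2)/(\mathbb Ex^2)^2$, which exceeds $1$ for large $n$.

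So $\mu$-alignment alone does not bound the sharpness reached by single runs, and $\omega$ cannot be removed from Corollary 3.3. Here $\|H\|_F=1/(2\gamma\eta)$, which matches the dependence on $\gamma$ in Theorem 4.1(ii).

**The escape time.** Let $n\ge B$ and $x_i=\sqrt\kappa\,\mathbf 1_i$ with $\kappa=M\sqrt{nB}/\eta$. Then $\gamma=1$ and $\|G\|_F=M\sqrt B/\eta$. Start with equal residuals.

With probability at least $1-(BT)^2/n$, no index is drawn twice in $T$ steps. In that case $L(\theta_T)\le(1+4M^2T)L(\theta_0)$. Thus $\gamma$ cannot replace $\omega$ in Theorem 3.4. Norm uniformity restricts where SGD can converge, but it does not give a size-independent escape rate.

## 6 Conclusion

On a logarithmic scale, SGD noise aligns with the landscape for every model. With randomly scaled steps, this gives size-independent flatness along whole trajectories of polynomial models, and at the regular limits of general networks. These are necessary conditions for stability. They do not show that a given run avoids divergence.

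Three questions remain. What are the optimal constants, and must they grow exponentially with $D$? Under what conditions are the weights in Theorem 3.5 bounded below for ReLU networks? For a fixed minimum, does Proposition 4.2 hold for most constant learning rates?

## A Proof of Proposition 2.4

We use two inequalities from [19]. For a log-concave law and a nonzero polynomial $q$ of degree at most $k$,
$$\mathbb P(|q(x)|\le s\|q\|_2)\le Cks^{1/k},\qquad\|q\|_4\le C_k'\|q\|_2 .$$
Here $C$ is absolute and $C_k'$ depends only on $k$. Choose $s_k$ so that the first bound equals $1/16$. Let $N=\binom{d+k}k$ and $\|q\|_n^2=\frac1n\sum_iq(x_i)^2$.

The sets $\{|q|\le s\}$ form a class of VC dimension $O(N)$. By the VC inequality, with probability at least $1-\delta/2$, every $q$ satisfies $|q(x_j)|\ge s_k\|q\|_2$ for at least $7n/8$ indices $j$.

Let $\hat C$ be the empirical Gram matrix of an orthonormal basis of these polynomials. The fourth-moment bound gives $\mathbb E\|\hat C-I\|_F^2\le(C_k')^4N^2/n$. So with probability at least $1-\delta/2$, every $q$ satisfies $\|q\|_n^2\le2\|q\|_2^2$. On both events, with $c=s_k^2/2$, every $q$ satisfies
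$$q(x_j)^2\ge c\|q\|_n^2\quad\text{for at least }7n/8\text{ indices }j.\tag{9}$$

Fix $\theta$ with $G\ne0$. For each $i$, the polynomial $q(x)=\langle\nabla f(x;\theta),g_i\rangle$ has degree at most $k$ and $\|q\|_n^2=\chi_i$. Define
$$b_j=\frac1{n\|G\|_F^2}\sum_{i:\,K_{ij}^2<c\chi_i}\chi_i .$$
By (9), the average of the $b_j$ is at most $1/8$. So at least $3n/4$ indices have $b_j\le1/2$, and these satisfy $\chi_j\ge c\|G\|_F^2/2$.

For each such $j$, (9) gives $K_{ij}^2\ge c\chi_j\ge c^2\|G\|_F^2/2$ for at least $7n/8$ indices $i$. Since $\frac34\cdot\frac78>\frac12$, we conclude that $\omega(\theta)\ge c^2/2$. ∎

## B Proof of Lemma 4.3

Fix a regular minimum $\theta^*$ with $\lambda(K)>0$. Constants in this appendix may depend on $K,\eta,B$ and $\sigma$. They do not enter Theorem 4.1.

**Step 1: localization.** Let $J_*$ be the Jacobian at $\theta^*$ of the residual map $e:\mathbb R^p\to\mathbb R^n$. For each $\zeta>0$, there is a $C^1$ map $\tilde e$ that equals $e$ on an open ball $\mathcal V\subset\mathcal O$ about $\theta^*$, and whose Jacobian satisfies $\|\tilde J-J_*\|\le\zeta$ everywhere. To construct it, multiply $e(\theta)-J_*(\theta-\theta^*)$ by a smooth cutoff at a small scale and add back $J_*(\theta-\theta^*)$.

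Run (1) with residual map $\tilde e$, and put $r_t=\tilde e(\theta_t)$. This process agrees with the original one until it leaves $\mathcal V$. We also allow $\zeta=0$, meaning the linear process.

For one step, let $v=\Delta_tr_t$ and $r(u)=\tilde e\big(\theta_t-\frac{u\eta}B\tilde J(\theta_t)^Tv\big)$. Then
$$r'(u)=-(A+O(\zeta))v.\tag{10}$$
Since $A\succ0$, for all small $\zeta$ we have $\|r'(u)\|\le c_1\|v\|$ and $\langle v,r'(u)\rangle\le-c_2\|v\|^2$.

Assume $r_t\ne0$. If $\|v\|\le\|r_t\|/(4c_1)$, then $\|r_{t+1}\|\ge\|r_t\|/2$. Otherwise, the component of $r(u)$ along $v$ decreases at rate at least $c_2\|r_t\|/(4c_1)$. In both cases, for $s<1/2$, the conditional probability that $\|r_{t+1}\|\le s\|r_t\|$ is at most $c_3s$. Also $\|r_{t+1}\|\le(1+2c_1B)\|r_t\|$. Hence, uniformly in $\theta_t$ and in small $\zeta$,
$$\mathbb E_t\log^2\big(\|r_{t+1}\|/\|r_t\|\big)\le c_4.\tag{11}$$

**Step 2: the linear process expands every direction.** We claim that there is a $k$ with $\mathbb E\log\|\Pi_kx\|\ge1$ for all unit vectors $x$.

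The matrix $\Gamma_0$ is almost surely invertible, so $x\mapsto\Gamma_0x/\|\Gamma_0x\|$ defines a Feller chain on the sphere. The function $\varphi(x)=\mathbb E\log\|\Gamma_0x\|$ is continuous, by (11) with $\zeta=0$.

Suppose the claim fails. Then for each $k$, some starting point has a mean occupation measure over $k$ steps that gives $\varphi$ an integral below $1/k$. A weak limit point of these measures is stationary and gives $\varphi$ a nonpositive integral. So does one of its ergodic components. By Birkhoff's theorem, the subspace
$$V=\{x:\ \limsup_t\tfrac1t\log\|\Pi_tx\|\le0\ \text{almost surely}\}$$
is nonzero.

By Fubini's theorem, $x\in V$ implies $\Gamma_0x\in V$ almost surely. The batch $(i,\dots,i)$ has positive probability, so $x\in V$ implies $x_iA\mathbf 1_i\in V$. Thus $V$ contains some column of $A$. Whenever it contains column $i$, it also contains each column $j$ with $A_{ji}\ne0$. Connectivity and nonsingularity give $V=\mathbb R^n$. Then $\lambda(K)\le0$, a contradiction.

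**Step 3: the nonlinear process leaves $\mathcal V$.** Fix $k$ from Step 2. By (10), $r_k=\Pi_kr_0+O(\zeta)\|r_0\|$, uniformly over all realizations. By (11), both $\log(\|r_k\|/\|r_0\|)$ and $\log(\|\Pi_kr_0\|/\|r_0\|)$ are bounded in $L^2$. Their difference therefore tends to zero in probability and in $L^1$ as $\zeta\to0$, uniformly over starting points with $r_0\ne0$.

For small $\zeta$, the $k$-step increments of $\log\|r_t\|$ thus have conditional mean at least $1/2$ and bounded conditional variance. The martingale strong law gives $\|r_{kt}\|\to\infty$ almost surely. Since $\tilde e$ is bounded on $\mathcal V$, SGD almost surely leaves $\mathcal V$ from every starting point with $L>0$.

We also take $\zeta$ small enough that $e$ is a submersion on $\mathcal V$. Then $\mathcal V\cap\{L=0\}$ has Lebesgue measure zero.

**Step 4: all minima at once.** Fix a batch with loss $\hat L$. For each $\theta\in\mathcal O$, the matrix $I-u\eta\nabla^2\hat L(\theta)$ is singular for at most $p$ values of $u$. By Fubini's theorem, for almost every $u$ the update map is a local diffeomorphism almost everywhere. Such a map preserves absolute continuity, so every $\theta_t$ has a density.

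By the Lindelöf property, countably many of the balls $\mathcal V$ cover all regular minima with $\lambda>0$. A run converging to such a minimum stays in one of these balls from some time $t$ onward. For each ball and each $t$, almost surely $\theta_t\notin\mathcal V\cap\{L=0\}$. Step 3 and the Markov property then show that staying has probability zero. A countable union completes the proof. ∎
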